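# A short proof of robust stabilization with spiking neuronal communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Petri, Postoyan, Steur and Heemels proved a practical input-to-state stability theorem for nonlinear loops in which the measured output is encoded by integrate-and-fire neurons and decoded by a linear filter. The theorem concerns loops with continuous dynamics, a Hurwitz decoder, spike amplitudes equal to the firing thresholds, and membrane potentials initialized between zero and their thresholds. It assumes that the analog loop is input-to-state stable with respect to disturbances, measurement noise and errors at the controller input. We give a short, self-contained proof of this theorem, including completeness of solutions and absence of Zeno behavior. A single correction of the decoder state, of the size of the spike amplitudes, turns each solution of the spiking loop into a solution of the analog loop. The same argument allows the Hurwitz condition to be weakened to the absence of eigenvalues on the imaginary axis.

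*Key words:* Spiking communication; Integrate-and-fire neurons; Input-to-state stability; Hybrid dynamical systems

## 1 Introduction

In neuromorphic control, signals are carried by spikes of fixed amplitude, whose timing holds the information. The resulting closed loops are hybrid systems in which many neurons fire asynchronously, so a spike-by-spike analysis is difficult. Recent works instead compare the spiking loop with an analog one [4,5,7,8].

We are concerned with the main result of Petri, Postoyan, Steur and Heemels [7, Theorem 2]. There, integrate-and-fire neurons encode the noisy output of a nonlinear plant, and a Hurwitz linear filter decodes the spikes for the controller. Suppose that the thresholds equal the spike amplitudes, and that the loop without the encoder is input-to-state stable (ISS) with respect to disturbances, noise and errors at the controller input. The theorem asserts that the spiking loop is then Zeno-free and practically ISS, with an offset that vanishes with the amplitudes.

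The proof in [7], the only one we know of, introduces an augmented hybrid system, relates its solutions to the original ones, and studies it as a feedback interconnection. It goes through six auxiliary statements (Theorems 1 and 3 and Propositions 1, 2, 5 and 6 of [7]). Three of these adapt proofs from [8], where signals containing Dirac pulses are given an integral norm and a dedicated stability theory.

We prove the same theorem with one lemma. The lemma corrects the decoder state so that any given solution of the spiking loop becomes a solution of the analog loop. The correction solves a linear differential equation driven by the membrane potentials, which are bounded by construction. No augmented hybrid system, Dirac calculus, induction over spikes or Lyapunov function is needed. The only external theorem used is Carathéodory's local existence theorem.

Compared to [7], we keep the idea of treating the decoding error as an input to the analog loop, but we obtain this error from a formula in which its bound can be read off. The formula rests on an observation of Eilers, Stapmanns, Dias and Pfister [5]: adding a linear combination of the membrane potentials to the state cancels its jumps. Their nonlinear result [5, Theorem 9], and the later one of Eilers and Pfister [4, Theorem 2], assume ISS with respect to additive disturbances on the whole state. This is not assumed in [7], and our correction contains a second term that makes it unnecessary. The resulting estimate is akin to the linear estimates in [5, Theorem 6] and [4, Theorem 1]. It is also a continuous-time analogue of the classical error bound for $\Sigma\Delta$ modulators, see, e.g., [3].

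Section 2 fixes the notation and Section 3 recalls the problem. We remove the jumps in Section 4 and prove the theorem in Section 5. Section 6 treats unstable decoders, and Section 7 concludes.

## 2 Preliminaries

*Norms and functions.* We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $|\cdot|_{\mathcal A}$ for the distance to a set $\mathcal A$. An *input* is a measurable, locally essentially bounded function $v$ on $[0,\infty)$, and $\|v\|_{[0,t]}$ is the essential supremum of $|v|$ on $[0,t]$. An input given only on $[0,T)$ is extended by zero. The classes $\mathcal K_\infty$ and $\mathcal{KL}$ are those of [6, Chapter 3].

*Differential equations.* Solutions to $\dot\zeta=F(t,\zeta)$ are locally absolutely continuous and satisfy the equation almost everywhere. Carathéodory's theorem [1, Chapter 2, Theorem 1.1] gives a local solution from every initial time and state when $F$ is measurable in $t$, continuous in $\zeta$, and essentially bounded on bounded sets.

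*Input-to-state stability* [9]. A system with state $\zeta$ and inputs $v_1,\dots,v_m$ is ISS if there are $\beta_0\in\mathcal{KL}$ and $\gamma_0\in\mathcal K_\infty$ such that, for all inputs, every solution satisfies
$$
|\zeta(t)|\le\max\big\{\beta_0(|\zeta(0)|,t),\ \gamma_0(\|v_1\|_{[0,t]}),\dots,\gamma_0(\|v_m\|_{[0,t]})\big\}
$$
on its domain. Requiring this only of maximal solutions is equivalent, since every solution extends to a maximal one.

## 3 Problem description

We recall the model of [7] (Section 3.1) and then the property to be established (Section 3.2).

### 3.1 Closed-loop system

The plant and the controller are
$$
\begin{aligned}
\dot x_{\rm p}&=f_{\rm p}(x_{\rm p},u,d), & y&=h_{\rm p}(x_{\rm p},w),\\
\dot x_{\rm c}&=f_{\rm c}(x_{\rm c},C_{\rm f}x_{\rm f}), & u&=h_{\rm c}(x_{\rm c},C_{\rm f}x_{\rm f}).
\end{aligned}\tag{1}
$$
Here $d$ is a disturbance, $w$ is measurement noise, $y\in\mathbb R^{n_y}$ is the measured output, and $x_{\rm f}\in\mathbb R^{n_{\rm f}}$ is the state of the spike decoder, which has matrices $A_{\rm f},B_{\rm f},C_{\rm f}$. The four maps in (1) are continuous; see Remark 2 regarding the controller. We write $x:=(x_{\rm p},x_{\rm f},x_{\rm c})\in\mathbb R^n$.

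Each component $y_i$ drives two neurons $(i,\ell)$, $\ell\in\{1,2\}$. Neuron $(i,\ell)$ has membrane potential $\xi_{i,\ell}$, and its threshold and spike amplitude both equal $\alpha_{i,\ell}>0$. These quantities are collected in the vectors $\xi,\alpha\in\mathbb R^{2n_y}$. Between spikes,
$$
\dot x_{\rm f}=A_{\rm f}x_{\rm f},\qquad \dot\xi_{i,1}=\max\{0,y_i\},\qquad \dot\xi_{i,2}=\max\{0,-y_i\}. \tag{2}
$$
Neuron $(i,\ell)$ fires when $\xi_{i,\ell}\ge\alpha_{i,\ell}$. Let $s_{i,\ell}=1$ in this case and $s_{i,\ell}=0$ otherwise. At a *spiking time*, that is, a time at which at least one neuron fires, $x_{\rm p}$ and $x_{\rm c}$ keep their values and
$$
\xi_{i,\ell}^+=(1-s_{i,\ell})\,\xi_{i,\ell},\qquad x_{\rm f}^+=x_{\rm f}+B_{\rm f}\Gamma,\qquad \Gamma_i:=\alpha_{i,1}s_{i,1}-\alpha_{i,2}s_{i,2}. \tag{3}
$$

Given inputs $d$ and $w$, a *solution* to (1)–(3) is a left-continuous function $\phi=(x,\xi)$ on an interval $[0,T)$, $0<T\le\infty$, with the following properties:

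- Each compact subinterval of $[0,T)$ contains finitely many spiking times, and $\phi$ is absolutely continuous on the pieces between them.
- Equations (1) and (2) hold almost everywhere.
- At each spiking time, the right limit of $\phi$ is given by (3).

Simultaneous spikes and spikes at time $0$ are allowed. So is an accumulation of spiking times at a finite $T$, which is the Zeno behavior to be ruled out. A solution is *maximal* if it cannot be extended, and *complete* if $T=\infty$.

### 3.2 Objective

Define
$$
\Xi_\alpha:=\prod_{i,\ell}[0,\alpha_{i,\ell}],\qquad \mathcal X_\alpha:=\mathbb R^n\times\Xi_\alpha,\qquad \mathcal A_\alpha:=\{0\}\times\Xi_\alpha .
$$
The goal is the following property, which is Objective 1 of [7].

**Objective 1.**

(i) For any $\alpha$ and any inputs $d,w$, every maximal solution to (1)–(3) initialized in $\mathcal X_\alpha$ is complete and has finitely many spiking times in each bounded interval.

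(ii) There exist $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$, independent of $\alpha$, such that all these solutions satisfy, for all $t\ge0$,
$$
|\phi(t)|_{\mathcal A_\alpha}\le\max\big\{\beta(|\phi(0)|_{\mathcal A_\alpha},t),\ \gamma(\|d\|_{[0,t]}),\ \gamma(\|w\|_{[0,t]}),\ \gamma(|\alpha|)\big\}.
$$

## 4 Removing the jumps from the closed-loop model

We compare (1)–(3) with the analog loop of [7], in which the decoder receives $y$ itself and an error $v$ is subtracted at the controller input:
$$
\Sigma_{\rm cont}:\quad
\left\{
\begin{aligned}
\dot x_{\rm p}&=f_{\rm p}\big(x_{\rm p},h_{\rm c}(x_{\rm c},C_{\rm f}z-v),d\big),\\
\dot z&=A_{\rm f}z+B_{\rm f}h_{\rm p}(x_{\rm p},w),\\
\dot x_{\rm c}&=f_{\rm c}(x_{\rm c},C_{\rm f}z-v).
\end{aligned}\right.
$$

**Lemma 1.** *Let $A_{\rm f}$ be Hurwitz and set*
$$
c:=\|B_{\rm f}\|+\sup_{t\ge0}\|e^{A_{\rm f}t}B_{\rm f}\|+\int_0^\infty\|e^{A_{\rm f}s}A_{\rm f}B_{\rm f}\|\,ds<\infty .
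$$
*Let $(x,\xi)$ be a solution to (1)–(3) on $[0,T)$ with inputs $d,w$, initialized in $\mathcal X_\alpha$. Then $\xi$ remains in $\Xi_\alpha$, and there is a measurable $\varepsilon:[0,T)\to\mathbb R^{n_{\rm f}}$ such that*

*(i) $\varepsilon(0)=0$ and $|\varepsilon(t)|\le c|\alpha|$ for all $t\in[0,T)$;*

*(ii) $(x_{\rm p},\,x_{\rm f}+\varepsilon,\,x_{\rm c})$ is a solution to $\Sigma_{\rm cont}$ on $[0,T)$ with inputs $d$, $w$ and $v=C_{\rm f}\varepsilon$.*

*Proof.* Each potential $\xi_{i,\ell}$ is continuous and nondecreasing until it reaches $\alpha_{i,\ell}$, and is then reset to $0$. Hence $\xi$ remains in $\Xi_\alpha$, and a neuron that fires loses exactly $\alpha_{i,\ell}$. By (2) and (3), the vector $q$ with components $q_i:=\xi_{i,1}-\xi_{i,2}$ therefore satisfies
$$
|q|\le|\alpha|,\qquad \dot q=y\ \text{ between spikes},\qquad q^+=q-\Gamma\ \text{ at spikes}. \tag{4}
$$
Let $\eta$ be a solution on $[0,T)$ to the linear differential equation
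$$
\dot\eta=A_{\rm f}(\eta+B_{\rm f}q), \tag{5}
$$
and put $\varepsilon:=\eta+B_{\rm f}q$ and $z:=x_{\rm f}+\varepsilon$.

At a spiking time, $\eta$ is continuous, $x_{\rm f}$ jumps by $B_{\rm f}\Gamma$, and $B_{\rm f}q$ jumps by $-B_{\rm f}\Gamma$. Thus $z$ has no jumps and is locally absolutely continuous. Almost everywhere, by (2), (4) and (5),
$$
\dot z=A_{\rm f}x_{\rm f}+A_{\rm f}\varepsilon+B_{\rm f}y=A_{\rm f}z+B_{\rm f}y .
$$
Since $C_{\rm f}x_{\rm f}=C_{\rm f}z-C_{\rm f}\varepsilon$, equations (1) are the other two equations of $\Sigma_{\rm cont}$ with $v=C_{\rm f}\varepsilon$. This proves (ii).

Now choose $\eta(0)=-B_{\rm f}q(0)$. Variation of constants in (5) gives
$$
\varepsilon(t)=B_{\rm f}q(t)-e^{A_{\rm f}t}B_{\rm f}q(0)+\int_0^te^{A_{\rm f}(t-s)}A_{\rm f}B_{\rm f}\,q(s)\,ds,
$$
and (i) follows from $|q|\le|\alpha|$. $\square$

**Remark 1.** The cancellation of the jumps in $x_{\rm f}+B_{\rm f}q$ is the observation of [5]. That variable obeys the decoder equation of $\Sigma_{\rm cont}$ only up to the additive term $-A_{\rm f}B_{\rm f}q$, for which $\Sigma_{\rm cont}$ has no input. Adding $\eta$ removes this term and leaves the whole error at the controller input. The functions $z$ and $\varepsilon$ coincide with the variables $x_{\rm f,n}$ and $x_{\rm f,e}$ of [7]. Here they are built from one given solution, so no uniqueness of solutions to (1)–(3) is required.

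## 5 Closed-loop system stability

The design condition is Assumption 1 of [7].

**Assumption 1.** $\Sigma_{\rm cont}$ is ISS with respect to $d$, $w$ and $v$.

We can now prove [7, Theorem 2].

**Theorem 1.** *Consider system (1)–(3), with continuous maps in (1) and thresholds equal to the spike amplitudes. If $A_{\rm f}$ is Hurwitz and Assumption 1 holds, then both items of Objective 1 are satisfied.*

*Proof.* Let $\beta_0,\gamma_0$ be given by Assumption 1, and let $\phi=(x,\xi)$ be a maximal solution on $[0,T)$ initialized in $\mathcal X_\alpha$.

*Stability estimate.* The solution to $\Sigma_{\rm cont}$ provided by Lemma 1 starts at $x(0)$, stays within $c|\alpha|$ of $x$, and has $|v|\le c\|C_{\rm f}\||\alpha|$. Hence, for all $t\in[0,T)$,
$$
|x(t)|\le\max\big\{\beta_0(|x(0)|,t),\ \gamma_0(\|d\|_{[0,t]}),\ \gamma_0(\|w\|_{[0,t]}),\ \gamma_0(c\|C_{\rm f}\||\alpha|)\big\}+c|\alpha|. \tag{6}
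$$
We have $|\phi|_{\mathcal A_\alpha}=|x|$ because $\xi$ remains in $\Xi_\alpha$. As $a+b\le\max\{2a,2b\}$, the inequality in Objective 1(ii) holds on $[0,T)$ with
$$
\beta:=2\beta_0,\qquad \gamma(r):=2\max\{\gamma_0(r),\ \gamma_0(c\|C_{\rm f}\|r),\ cr\}.
$$
Neither function depends on $\alpha$.

*Completeness.* Suppose that $T<\infty$. By (6), $\phi$ is bounded. The maps in (1) are continuous and $d,w$ are essentially bounded on $[0,T]$, so there is $M>0$ with $|\dot\phi|\le M$ almost everywhere on $[0,T)$. Between two of its spikes, neuron $(i,\ell)$ must rise from $0$ to $\alpha_{i,\ell}$, which takes time at least $\alpha_{i,\ell}/M$. There are thus finitely many spiking times in $[0,T)$.

Consequently, $\phi$ is Lipschitz on some interval $(T',T)$ and has a limit $\phi(T)\in\mathcal X_\alpha$. Apply (3) at time $T$ if some neuron is at its threshold. All potentials are then strictly below their thresholds. Carathéodory's theorem gives a solution to (1), (2) from this state, and by continuity no threshold is reached for a short time. This extends $\phi$, contradicting maximality.

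Hence $T=\infty$. By the definition of a solution, each bounded interval then contains finitely many spiking times. Both items of Objective 1 follow. $\square$

**Remark 2.** In [7], continuity is stated only for the plant, and the continuation of bounded Zeno-free solutions is taken for granted. We use continuity of $f_{\rm c}$ and $h_{\rm c}$ only in the completeness step. There it suffices that these maps be locally bounded and that (1), (2) admit a local solution from every time and state.

Some such condition is unavoidable. Add to the controller a decoupled scalar state with $\dot\zeta=-\zeta-1$ for $\zeta\ge0$ and $\dot\zeta=-\zeta+1$ for $\zeta<0$. This preserves Assumption 1, yet no solution with $\zeta(0)=1$ continues past $t=\ln2$.

## 6 Unstable spike decoders

The proof of Lemma 1(ii) applies to any matrix $A_{\rm f}$ and any solution to (5). The Hurwitz condition served only to make one such solution small. We can therefore weaken it, using the standard formula for bounded solutions under an exponential dichotomy, see, e.g., [2].

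**Proposition 1.** *Theorem 1 remains true if, instead of being Hurwitz, $A_{\rm f}$ has no eigenvalue on the imaginary axis.*

*Proof.* Let $P$ be the spectral projection onto the stable subspace of $A_{\rm f}$. Set $G(s):=e^{A_{\rm f}s}P$ for $s\ge0$ and $G(s):=-e^{A_{\rm f}s}(I-P)$ for $s<0$. Then $G$ decays exponentially in both directions. Given a maximal solution on $[0,T)$ initialized in $\mathcal X_\alpha$, take $q$ as in (4) and define
$$
\eta(t):=\int_0^TG(t-s)A_{\rm f}B_{\rm f}\,q(s)\,ds .
$$
Splitting the integral at $s=t$ and differentiating shows that $\eta$ solves (5). Thus Lemma 1(ii) holds for $\varepsilon=\eta+B_{\rm f}q$, and $|\varepsilon|\le c'|\alpha|$ with
$$
c':=\|B_{\rm f}\|+\int_{\mathbb R}\|G(s)A_{\rm f}B_{\rm f}\|\,ds .
$$
The dependence of $\varepsilon$ on future values of $q$ is harmless, since the solution was fixed first and Assumption 1 covers every input $v$.

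As $\varepsilon(0)$ need not vanish, (6) now holds with $c'$ in place of $c$ and with $\beta_0(|x(0)|,t)$ replaced by
$$
\beta_0(|x(0)|+c'|\alpha|,t)\le\max\{\beta_0(2|x(0)|,t),\ \beta_0(2c'|\alpha|,0)\}.
$$
This gives the inequality in Objective 1(ii) on $[0,T)$, with $\beta(r,t):=2\beta_0(2r,t)$ and any $\gamma\in\mathcal K_\infty$ such that
$$
\gamma(r)\ge2\max\{\gamma_0(r),\ \gamma_0(c'\|C_{\rm f}\|r),\ \beta_0(2c'r,0),\ c'r\}.
$$
Such a $\gamma$ exists because the right-hand side is nondecreasing and tends to $0$ with $r$. The completeness step is unchanged. $\square$

Assumption 1 is compatible with an unstable decoder. For example, take $\dot x_{\rm p}=-2x_{\rm p}+u+d$, $y=x_{\rm p}+w$, $A_{\rm f}=B_{\rm f}=C_{\rm f}=1$ and $u=-3x_{\rm f}$. Then $\Sigma_{\rm cont}$ is linear with characteristic polynomial $\lambda^2+\lambda+1$, and is therefore ISS.

## 7 Conclusions

We proved the stability theorem of [7] by showing that every solution of the spiking loop with admissible initial potentials is, after a correction of size at most $c|\alpha|$, a solution of the analog loop. The stability estimate then follows directly from Assumption 1, and boundedness excludes Zeno behavior. The argument also covers decoders with no eigenvalue on the imaginary axis. We have not addressed decoders with such eigenvalues, for which (5) may have no bounded solution.
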